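# Beating a Random Guess at the Group SLOPE Signal Subspace Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassett and Oh estimate a signal subspace in impulsive noise with a local minimizer of a group SLOPE penalized least squares problem. We determine how well an efficient algorithm can locate such a minimizer in the worst case. With one source and $m$ complex channels, a random direction has expected squared correlation $1/m$ with any given minimizer. Unless NP = RP, no polynomial-time algorithm guarantees $1/m+m^{-2+\varepsilon}$ for any $\varepsilon>0$, even when it is scored against the local minimizer nearest to its output. This holds for false discovery rate weights and for constant weights. The bound persists with Gaussian noise and strong interference in at most a $1/m$ fraction of the observations, provided local minimality is required within an inverse polynomial radius. In that setting, with false discovery rate weights, it is also NP-hard under randomized reductions to tell whether the estimator discards almost no observations or almost all of them.

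## I. Introduction

Subspace methods owe much of their popularity to the ease of computing them. The least squares subspace solves a nonconvex problem, yet one singular value decomposition finds it. Robust objectives lose this closed form, and the usual response is to accept a local minimizer. Bassett and Oh [1] follow this route for arrays exposed to impulsive noise. They add an interference term to the model, penalize it with the group SLOPE norm [2], [3], and discard the observations whose estimated interference is nonzero.

Their first contribution states that the limit points of an alternating minimization are local minimizers. The argument derives this from a first-order condition, which is insufficient (Section IV). One might hope that a better algorithm restores the guarantee, or at least returns a direction correlated with some local minimizer. We show that, in the worst case and unless NP = RP, no efficient algorithm improves by any fixed factor on ignoring the data.

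Earlier lower bounds for robust subspaces mostly concern optimal values. Clarkson and Woodruff [4] prove that the least sum of distances to a subspace is NP-hard to approximate within $1+1/\mathrm{poly}(m)$, using subspaces of growing dimension. For a fixed subspace dimension, they approximate this value within any constant factor above one in polynomial time. Gillis and Vavasis [5] prove hardness of rank-one approximation under the entrywise $\ell^1$ loss. In general nonconvex optimization, it is NP-hard to test local minimality [6] or to find a fourth-order local minimizer [7].

The closest work is by Ahmadi and Zhang [8], who prove that it is NP-hard to get near any local minimizer of a quadratic program. They are free to choose the objective and the feasible polytope. Here the loss and the feasible set are prescribed, only the observations can be chosen, and the lower bound meets a trivial upper bound with the same leading constant.

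We borrow from [8] the use of a homogeneous Motzkin–Straus form [9] with a half-integer threshold. We also use Bomze's regularization of that form [10], Karp's clique reduction [11], and the pruning of self-reduction trees familiar from the theory of selective sets [12]. The main new step is a construction of observations on which the robust objective reproduces any quadratic form in the channel powers, with all lower-order terms cancelled exactly.

The remainder of this section defines the problem and summarizes the results. Section II treats exact local minimizers, Section III treats noisy data, and Section IV gives a small example. Section V concludes. Proofs are in the Supplementary Material.

**Notation.** We write $X_i$ for column $i$ of $X$, and $[\![X]\!]$ for the vector of Euclidean column norms. Coordinate vectors are $e_j$, and $\mathrm i=\sqrt{-1}$. A complex number is rational if its real and imaginary parts are. For weights $\lambda_1\ge\dots\ge\lambda_n>0$, the SLOPE norm is $\|c\|_{\sharp,\lambda}=\sum_i\lambda_i|c|_{[i]}$, where $|c|_{[1]}\ge\dots\ge|c|_{[n]}$ are the sorted moduli.

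### A. Signal Model

We use the model of [1] with one source:
$$X=A_0S+W+\Delta_0\in\mathbb C^{m\times n}.\tag{1}$$
Here $A_0\in\mathbb C^m$ is the array response and $S\in\mathbb C^{1\times n}$ is the signal. The noise columns $W_i$ are independent $CN(0,\sigma^2I)$, and the interference $\Delta_0$ has few nonzero columns.

### B. The Group SLOPE Estimator

For a unit vector $u$, the objective is
$$F_X(u)=\min_\Delta\ \tfrac12\|(I-uu^*)(X-\Delta)\|_F^2+\|[\![\Delta]\!]\|_{\sharp,\lambda}.\tag{2}$$
We include the factor $\frac12$ to agree with the proximal step used in [1]. Omitting it amounts to halving $\lambda$.

Let $r(u)=[\![(I-uu^*)X]\!]$ be the residual norms. By [1, Theorem 1],
$$F_X(u)=h_\lambda(r(u)),\qquad h_\lambda(r)=\min_{c\ge0}\ \tfrac12\|r-c\|^2+\|c\|_{\sharp,\lambda},$$
and the minimizers satisfy $[\![\hat\Delta]\!]=\hat c$. Observation $i$ is *discarded* if $\hat c_i>0$. The inner problem in (2) is convex, and its unique solution is continuous in $u$. Local minimizers of $F_X$ therefore correspond exactly to joint local minimizers in $(u,\Delta)$.

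A rule assigning weights to each $(m,n)$ is *admissible* if, for all sufficiently large $m$ and all $n\ge m$:

1. $n^{-1/8}\le\lambda_n\le\lambda_1\le mn^{1/8}$.
2. Given $\ell\le n$, one can decide in time $\mathrm{poly}(n)$ whether $\lambda_1=\lambda_\ell$, and if not, compute a positive rational lower bound on $\lambda_1-\lambda_\ell$.

Fixed constant weights are admissible, and they turn (2) into subspace fitting with the Huber loss.

The *false discovery rate (FDR) weights* of [1, Corollary 1] are also admissible for fixed $\sigma>0$ and $q\in(0,1)$. For these, $\lambda_i^2/\sigma^2$ is the upper $qi/n$ quantile of the $\mathrm{Gamma}(m-1,1)$ law. That law dominates the exponential law and has density at most one. Together with Gaussian concentration, this gives
$$\lambda_n^2\ge\sigma^2\log\tfrac1q,\qquad \lambda_1^2-\lambda_2^2\ge\tfrac{\sigma^2q}{n},\qquad \lambda_1\le\sigma\Big(\sqrt m+\sqrt{\log\tfrac nq}\Big).\tag{3}$$

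### C. Local Minimizers and Overlap

A unit vector $u$ is a *$\rho$-local minimizer* if $F_X(u)\le F_X(u')$ for every unit $u'$ with $\|u'-u\|\le\rho$. It is a local minimizer if this holds for some $\rho>0$. Global minimizers are $\rho$-local for every $\rho$.

The *overlap* of a nonzero vector $w$ with a set $\mathcal U$ of unit vectors is
$$\sup_{u\in\mathcal U}\frac{|w^*u|^2}{\|w\|^2}.$$
A uniformly random coordinate vector has expected overlap at least $1/m$ with every nonempty $\mathcal U$.

### D. Summary of Main Results

Both contributions assume NP ≠ RP and concern worst-case guarantees as $m$ grows.

**Contribution 1** (Computation). For admissible weights and any $\varepsilon>0$, no polynomial-time algorithm guarantees expected overlap $1/m+m^{-2+\varepsilon}$ with the set of local minimizers of (2).

**Contribution 2** (Noisy Data). For every fixed $C>0$, the same holds for $m^{-C}$-local minimizers under model (1), with polynomially large interference in at most $n/m$ observations. With FDR weights, the fraction of observations discarded by such a minimizer cannot be estimated within $\frac12-\varepsilon$. Always answering $\frac12$ has error at most $\frac12$, so this bound is also sharp.

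## II. Computation

We encode satisfiability so that every local minimizer concentrates on a single channel, whose identity is hard to determine.

An *instance* consists of a 3-CNF formula with $k-1\ge1$ clauses and a list of $K\ge1$ partial assignments, called *pointers*. Repeats are allowed. We require $N=3(k-1)+K$ to be a perfect square with $N\ge16$. The array has $m=N+2$ channels, numbered $0,\dots,N+1$. Channels $1,\dots,N$ stand for the literal occurrences and the pointers.

A pointer is *valid* if it extends to a satisfying assignment. The *targets* are the valid pointers. If there are none, the only target is channel $0$. A unit vector $u$ is *on target* if $|u_\alpha|^2\ge1-m^{-4}$ for some target $\alpha$.

Form a graph on $\{1,\dots,N\}$ as follows. Join two literal occurrences if they lie in different clauses and are not contradictory. Join each pointer to every literal occurrence that it does not make false. Cliques then have at most $k$ vertices, and each $k$-clique contains exactly one pointer. A pointer lies in a $k$-clique if and only if it is valid.

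For $z\in\mathbb C^N$ with $\|z\|\le1$, write
$$p_j=|z_j|^2,\qquad s=\|z\|^2,\qquad y(z)=(\sqrt{1-s},\,z)\in\mathbb C^{N+1}.$$
Set $\kappa=m^7$ and $\xi=m^{-11}$. Let $\tilde p_j=\kappa_jp_j$, where $\kappa_j=1$ for pointers and $\kappa_j=\kappa$ for literals, and let $\tilde s=\sum_j\tilde p_j\ge s$. Define
$$Q_0(p)=\sum_j\tilde p_j^2+4\kappa\sum_{\substack{i<j\\ \text{nonadjacent}}}\tilde p_i\tilde p_j-\frac{\tilde s^2}{k-1/2}.$$

We need this form to tolerate errors. Call a real function $E$ on the closed unit ball of $\mathbb C^N$ *$\eta$-small* if, as a function of the $2N$ real coordinates, it extends holomorphically to $\{\zeta\in\mathbb C^{2N}:\|\zeta\|^2<2\}$ and satisfies $|E(\zeta)|\le\eta\|\zeta\|^4$ there.

**Lemma 1.** *Let $f(z)=Q_0(p)+E(z)$, where $E$ is $\xi^2/16$-small. Suppose that $|y_\alpha(z)|^2<1-m^{-4}/2$ for every target $\alpha$. Then for each $\rho\in(0,1]$ there is a $z'$ in the unit ball with*
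$$\|y(z')-y(z)\|\le\rho,\qquad f(z')\le f(z)-(\xi\rho)^4/64.$$

The next lemma realizes any quadratic form in $p$ as a sum of distances to a line. No constant-order approximation would suffice here, because even a tiny error quadratic in $z$ could create a local minimizer at $z=0$.

**Lemma 2.** *Let $N\ge16$ be a perfect square, and let $Q(p)$ be a quadratic form with integer coefficients of magnitude at most $H$. There is an integer $\ell\le\mathrm{poly}(N,H)$, depending only on $N$ and $H$, with the following property.*

*Given an integer $B\ge3$, put $b=1/(B+\mathrm i)$ and $a=|b|$. In time $\mathrm{poly}(N,H,\log B)$ one can compute a rational $Y\in\mathbb C^{(N+2)\times\ell}$ and positive integers $M$ and $T\le\ell$ such that:*

1. *Every column has $\|Y_i\|^2\le2$, and negating the last row permutes the columns.*
2. *At $u=(y(z),0)$, the residual norms of $Y$ satisfy $|r_i-1|\le a^2$ and*
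$$\sum_ir_i=\ell+\tfrac{Ma^4}{4}\big(Q(p)+E(z)\big),\qquad\sum_ir_i^2=\ell+Ta^4s,$$
*where $E$ is $8\ell a^2$-small.*

We apply Lemma 2 with $Q=\pm(2k-1)Q_0$ and $B\ge12\ell/\xi$. For either sign, with the same $\ell\le\mathrm{poly}(m)$, this gives
$$\sum_ir_i=\ell\pm\beta f(z),\qquad\beta\ge a^4/4,\tag{4}$$
where $f$ has the form required by Lemma 1.

Both signs are needed. With equal weights, large residuals are charged through their sum. With unequal weights, the SLOPE proximal operator pools nearly equal residuals, and in our construction the objective then *decreases* with their sum.

**Theorem 1.** *Fix admissible weights. From any instance with $m$ sufficiently large, one can compute in deterministic polynomial time a rational $X\in\mathbb C^{m\times n}$ such that every local minimizer of $F_X$ is on target.*

All but at most $3k$ channels are pointers. When $K$ is large, a slight advantage over random guessing is therefore enough to eliminate one pointer safely. Repeating this step solves the formula.

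**Theorem 2.** *Fix admissible weights and $\varepsilon>0$. Suppose a randomized polynomial-time algorithm, given any rational $X\in\mathbb C^{m\times n}$ with $m$ sufficiently large, returns a vector whose expected overlap with the local minimizers of $F_X$ is at least*
$$\frac1m+\frac1{m^{2-\varepsilon}}.\tag{5}$$
*Then NP = RP. If the algorithm is deterministic, then P = NP.*

## III. Statistical Setting

Theorem 1 relies on exact cancellations, which noise destroys. In this section we show that the difficulty survives noise once minimality is required over a neighborhood of inverse polynomial radius. The construction combines the columns of Lemma 2 with randomly directed impulses. It also applies to the least absolute deviations objective $\sum_ir_i(u)$ studied in [4], [13].

**Theorem 3.** *Fix admissible weights and $C>0$. From any instance with $m$ sufficiently large, one can efficiently sample a matrix $\Delta_0\in\mathbb C^{m\times n}$, where $m\le n\le\mathrm{poly}(m)$. It has at most $n/m$ nonzero columns, each of norm at most $4n^2$.*

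*With probability at least $1-m^{-3}$, the following holds for all $Z$ with column norms at most $n$: every $m^{-C}$-local minimizer of $F_{\Delta_0+Z}$ is on target. The same statement holds for least absolute deviations.*

The matrix $Z$ absorbs the signal, the noise and rounding. Call $X$ *model data* if it is drawn from (1) with $A_0=e_0$ and $S_i=10\sigma\sqrt m$, with $\Delta_0$ satisfying the sparsity and norm bounds of Theorem 3, and is then rounded to within $1/n$ in each entry. Probabilities below are over the noise and the algorithm's randomness.

**Theorem 4.** *Fix $C,\sigma,\varepsilon>0$. Then NP = RP if a randomized polynomial-time algorithm does either of the following on model data, for all sufficiently large $m$, all $n\ge m$ and every permitted $\Delta_0$.*

1. *It attains expected overlap (5) with the $m^{-C}$-local minimizers of $F_X$, for some fixed admissible weights, or with those of least absolute deviations.*
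2. *For FDR weights at a fixed level $q\in(0,1)$, it returns with probability at least $2/3$ a number within $\frac12-\varepsilon$ of the fraction of observations discarded by some $m^{-C}$-local minimizer.*

Both parts apply in particular to algorithms that aim at a global minimizer. Thus the best-fitting line under least absolute deviations is hard to locate even weakly, although its cost is easy to approximate.

These results concern the estimator itself. In the hard cases its minimizers can be almost orthogonal to $A_0$, and other methods may well detect the interference. There is no conflict with the FDR bound of [1], which calibrates the weights to a fixed, nonrandom subspace.

## IV. An Example

Alternating minimization can stop at a point that is not a local minimizer, even with two channels. For any $\lambda_1\ge\lambda_2>0$, take
$$X=\begin{pmatrix}4\lambda_2&4\lambda_1\\2\lambda_1&-2\lambda_2\end{pmatrix}.$$
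The rows are orthogonal and the first is longer, so Algorithm 1 of [1] begins with $u=(1,0)$. Then $r=2\lambda$ and $\hat c=\lambda$. Subtracting $\hat\Delta$ halves the second row, so the leading singular vector is unchanged and the algorithm stops.

At $u=(\cos\theta,\sin\theta)$ with $\theta$ small, the residuals are
$$r_1=2\lambda_1\cos\theta-4\lambda_2\sin\theta,\qquad r_2=2\lambda_2\cos\theta+4\lambda_1\sin\theta,$$
and $\hat c=r-\lambda$. Hence $F_X(u)=\|\lambda\|^2(2\cos\theta-\frac12)$, which has a strict local maximum at $\theta=0$.

## V. Conclusion

Unless NP = RP, random guessing is asymptotically optimal among efficient methods for correlating with a local minimizer of the one-source group SLOPE objective in the worst case. Useful guarantees of this kind therefore need assumptions on the data. For minimizers of inverse polynomial radius, Gaussian noise and sparse interference are not sufficient assumptions.

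Our instances have growing $m$ and a sample size that is a large power of $m$, so they say nothing about a fixed small array. We also leave open the complexity of finding, on noisy data, a local minimizer with no requirement on its radius.

## References

[1] R. L. Bassett and M. Y. Oh, "Signal subspace methods which are robust to impulsive noise," arXiv:2303.07536, 2023.

[2] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès, "SLOPE—adaptive variable selection via convex optimization," *Ann. Appl. Stat.*, 2015.

[3] D. Brzyski, A. Gossmann, W. Su, and M. Bogdan, "Group SLOPE—adaptive selection of groups of predictors," *J. Amer. Statist. Assoc.*, 2019.

[4] K. L. Clarkson and D. P. Woodruff, "Input sparsity and hardness for robust subspace approximation," *FOCS*, 2015.

[5] N. Gillis and S. A. Vavasis, "On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation," *Math. Oper. Res.*, 2018.

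[6] K. G. Murty and S. N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," *Math. Program.*, 1987.

[7] A. Anandkumar and R. Ge, "Efficient approaches for escaping higher order saddle points in non-convex optimization," *COLT*, 2016.

[8] A. A. Ahmadi and J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope," *Math. Program.*, 2022.

[9] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, 1965.

[10] I. M. Bomze, "Evolution towards the maximum clique," *J. Global Optim.*, 1997.

[11] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

[12] A. L. Selman, "P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP," *Math. Systems Theory*, 1979.

[13] G. Lerman and T. Maunu, "An overview of robust subspace recovery," *Proc. IEEE*, 2018.

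[14] A. Joffe, "On a set of almost deterministic $k$-independent random variables," *Ann. Probab.*, 1974.

[15] N. Parikh and S. Boyd, "Proximal algorithms," *Found. Trends Optim.*, 2014.

## Supplementary Material

### A. Facts About SLOPE

These facts are elementary, and most are implicit in [2].

**Lemma 3.** *Let $r\ge0$ and $\lambda$ have length $n$ and averages $\bar r$ and $\bar\lambda$.*

1. *If $\hat c$ has exactly $j$ nonzero entries, then $r_i>\lambda_j$ at each of them. If $r_i>\lambda_1$, then $\hat c_i>0$.*
2. $\|r\|_{\sharp,\lambda}-\frac12\|\lambda\|^2\le h_\lambda(r)\le\|r\|_{\sharp,\lambda}$.
3. *If $\lambda_1=\lambda_n<\min_ir_i$, then $h_\lambda(r)=\lambda_1\sum_ir_i-n\lambda_1^2/2$.*
4. *If $\bar r>\bar\lambda$ and $\sum_i|r_i-\bar r|\le(\lambda_1-\lambda_n)/n$, then $h_\lambda(r)=\frac12\|r\|^2-\frac n2(\bar r-\bar\lambda)^2$.*

*Proof.* Lowering one of the $j$ positive coordinates of $\hat c$ lowers the norm at rate at least $\lambda_j$. Raising any coordinate raises the norm at rate at most $\lambda_1$. Optimality of $\hat c$ gives part 1. Part 2 holds because the norm is $\|\lambda\|$-Lipschitz. Part 3 is soft thresholding.

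For part 4, put $c^\circ=(\bar r-\bar\lambda)\mathbf 1$ and $v=r-c^\circ$. For $1\le j<n$,
$$\sum_{i\le j}\lambda_i-j\bar\lambda=\frac1n\sum_{i\le j<i'}(\lambda_i-\lambda_{i'})\ge\frac{\lambda_1-\lambda_n}{n}.$$
So the $j$ largest entries of $v$ sum to at most $\sum_{i\le j}\lambda_i$, and equality holds for $j=n$. Summation by parts gives $\langle v,c\rangle\le\|c\|_{\sharp,\lambda}$ for all $c\ge0$, with equality at $c^\circ$. Since $c^\circ$ minimizes $\frac12\|r-c\|^2+\langle v,c\rangle$, we have $\hat c=c^\circ$. Substitution gives the formula. ∎

### B. Proof of Lemma 1

Put $\tau=\rho^2/4$ and $t=\xi^2\tau/2$. We seek a decrease of $t^2=(\xi\rho)^4/64$.

Suppose first that $\tilde s\le\xi\tau$. Then $|y_0|^2\ge1-\xi$, so channel $0$ is not a target, and a $k$-clique exists. Choose $z'$ with $\tilde p_j=\tau/k$ on that clique and zero elsewhere. Then
$$f(z')\le-\tau^2\Big(\frac1{2k^2}-\xi^2\Big),\qquad f(z)\ge-\tilde s^2\ge-\xi^2\tau^2,$$
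which gives the decrease. Both $y(z)$ and $y(z')$ are close to $e_0$, since $\|y(z)-e_0\|^2\le2s$. Their distance is at most $\sqrt{2\xi\tau}+\sqrt{2\tau}\le\rho$.

Now suppose $\tilde s>\xi\tau$, so that $t\le\xi\tilde s/2$. Call $j$ *heavy* if $\tilde p_j\ge\xi\tilde s$. We consider moves $\tilde p_j\mapsto\tilde p_j+c_jx$, with $|c_j|\le1$, that affect at most two heavy coordinates and preserve phases. A feasible move with $|x|=t$ changes $y$ by at most $2\sqrt t\le\rho$, because $(\sqrt p-\sqrt{p'})^2\le|p-p'|$.

Such a move multiplies the two real coordinates of $z_j$ by $\sqrt{1+c_jx/\tilde p_j}$. For complex $|x|<\xi\tilde s$, this defines a holomorphic curve with $\|\zeta\|^2<2s$. Along it, $E$ is a holomorphic function $e(x)$ bounded by $(\xi\tilde s)^2/4$. Cauchy's estimates bound its $l$th Taylor coefficient by $(\xi\tilde s)^{2-l}/4$. Therefore
$$|e(t)-e(0)|\le t\xi\tilde s/2,\qquad|e(t)+e(-t)-2e(0)|\le t^2.\tag{6}$$

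*Case 1: two heavy vertices $i,j$ are nonadjacent.* Label them so that $\kappa_i\ge\kappa_j$, and take $c_i=1$ and $c_j=-\kappa_j/\kappa_i$. This move preserves $s$, so both signs of $x$ are feasible. The coefficient of $x^2$ in $Q_0$ is at most $2-4\kappa|c_j|\le-2$. By (6), one of $x=\pm t$ lowers $f$ by at least $t^2$.

*Case 2: some $\tilde p_j\ge\tilde s/(k-3/4)$.* Then $j$ is heavy, and
$$\frac{\partial Q_0}{\partial\tilde p_j}\ge\frac{2\tilde s}{k-3/4}-\frac{2\tilde s}{k-1/2}\ge\frac{\tilde s}{2k^2}.$$
Lowering $\tilde p_j$ by $t$ is feasible. It changes $f$ by at most
$$-\frac{t\tilde s}{2k^2}+t^2+\frac{t\xi\tilde s}2\le-t^2.\tag{7}$$

*Case 3: neither of the above.* The heavy vertices form a clique. Any $k-1$ vertices, together with all nonheavy vertices, carry at most
$$\Big(\frac{k-1}{k-3/4}+N\xi\Big)\tilde s\le\Big(1-\frac1{8k}\Big)\tilde s.$$
So the clique has exactly $k$ vertices, each with $\tilde p_j\ge\tilde s/(8k)$. One of them is a valid pointer $\alpha$. Since $\tilde p_\alpha=p_\alpha\le1$, we get $\tilde s\le8k$.

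All other pointers are nonheavy. Hence every vertex $j\ne\alpha$, whether pointer or literal, has $p_j\le8k/\kappa$. These powers total at most $8m^{-5}$. By hypothesis $1-p_\alpha>m^{-4}/2\ge9m^{-5}$, so $1-s>m^{-5}\ge t$.

We may therefore raise the smallest heavy $\tilde p_j$ by $t$. All of its nonneighbors are nonheavy, so
$$\frac{\partial Q_0}{\partial\tilde p_j}\le\frac{2\tilde s}k+4\kappa N\xi\tilde s-\frac{2\tilde s}{k-1/2}\le-\frac{\tilde s}{2k^2}.$$
The bound (7) applies again. ∎

### C. Proof of Lemma 2

For $v\in\mathbb C^{N+1}$, put $\delta_v(z)=|v^*y(z)|^2-|v_0|^2$. The *signature* of a weighted family of vectors is the pair of weighted sums $(\sum\delta_v;\ \sum\delta_v^2)$.

*Step 1: building blocks.* Let $\Omega$ be a multiset in $\{\pm1,\pm\mathrm i\}^N$, of size at most $(2N)^4$, whose coordinates are uniform and 4-wise independent. To obtain it, evaluate all polynomials of degree at most three at $N$ points of the smallest binary field with at least $N$ elements, and keep two bits of each value [14]. We use the following blocks.

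| Block | Vectors | Weight of each | Signature |
|---|---|---|---|
| $\mathsf F$ | $N^{-1/2}(\pm1,\omega)$, $\omega\in\Omega$ | $N^2/(2\,\#\Omega)$ | $(0;\ 2s-s^2-\sum_jp_j^2)$ |
| $\mathsf P_{ij}$ | $\frac{1+\mathrm i}2(e_i+\omega e_j)$, $\omega^4=1$ | $1$ | $(2p_i+2p_j;\ p_i^2+p_j^2+4p_ip_j)$ |
| $\mathsf S_j$ | $e_j$ | $1$ | $(p_j;\ p_j^2)$ |
| $\mathsf S'_j$ | $\frac35e_j$ | $625/9$ | $(25p_j;\ 9p_j^2)$ |
| $\mathsf O$ | $\frac{1+\mathrm i}2e_0$ | $4$ | $(-2s;\ s^2)$ |

Here $i,j\in\{1,\dots,N\}$, with $i<j$ in $\mathsf P_{ij}$. To check the first row, put $\chi=\omega^*z$, so that
$$N\delta_v=|\chi|^2-s\pm2\sqrt{1-s}\,\operatorname{Re}\chi.\tag{8}$$
The averages of $|\chi|^2$, $|\chi|^4$ and $(\operatorname{Re}\chi)^2$ over $\Omega$ are $s$, $2s^2-\sum_jp_j^2$ and $s/2$. The other rows follow by direct expansion.

*Step 2: a prescribed signature.* The combination $25\mathsf S_j-\mathsf S_j'$ has signature $(0;16p_j^2)$. The combination $\mathsf P_{ij}-2\mathsf S_i-2\mathsf S_j$ has signature $(0;4p_ip_j-p_i^2-p_j^2)$. So an integer combination of the blocks $\mathsf P,\mathsf S,\mathsf S'$, with polynomially bounded coefficients, has signature $(0;-64Q)$.

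Some coefficients may be negative. However,
$$(N+21)\mathsf F+\sum_{i<j}\mathsf P_{ij}+\sum_j(15\mathsf S_j+\mathsf S'_j)+(N+19)\mathsf O$$
contains every block and has signature $(0;2(N+21)s)$. Add enough copies of it to make all coefficients positive, and multiply by $18\,\#\Omega$ to clear denominators. This gives a multiset of polynomial size with signature $(0;\,2Ts-MQ)$, for positive integers $M$ and $T$.

Append $2T$ copies of $be_0/2$, each of which has $\delta_v=-a^2s/4$. Pad with zero vectors to a size $L$ that depends only on $N$ and $H$. The resulting multiset satisfies
$$\sum_v\delta_v=-\tfrac12Ta^2s,\qquad\sum_v\delta_v^2=2Ts-MQ+\tfrac18Ta^4s^2.\tag{9}$$

*Step 3: the observations.* For each $v$, the number $\gamma_v=(1-\sum_{j\ge1}|v_j|^2)^{1/2}$ is $0$, $4/5$ or $1$. Let $Y$ consist of the $\ell=2L$ rational columns
$$b\,\big(v,\ \pm(B+\mathrm i\gamma_v)\big).$$
Each has squared norm $1+a^2|v_0|^2$, which proves part 1.

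At $u=(y(z),0)$, such a column has residual norm $\sqrt{1-a^2\delta_v}$, where $|\delta_v|\le1$. This gives $|r_i-1|\le a^2$. With (9), it also gives the formula for $\sum_ir_i^2$.

Expand $\sqrt{1-x}=1-x/2-x^2/8-\sum_{j\ge3}c_jx^j$, where $0<c_j\le1/16$. By (9), the terms linear in $s$ cancel. The formula for $\sum_ir_i$ follows, with
$$E=-\frac{8}{Ma^4}\Big(\frac{Ta^8s^2}{64}+\sum_{j\ge3}c_ja^{2j}\sum_v\delta_v^j\Big).$$

*Step 4: the remainder.* Complexify the real coordinates of $z$, and put $\varrho=\|\zeta\|^2<2$. By (8), the vectors of $\mathsf F$ come in pairs with $\delta_v=d_1\pm\sqrt{d_2}$, where
$$d_1=\frac{|\chi|^2-s}{N},\qquad d_2=\frac{4(1-s)(\operatorname{Re}\chi)^2}{N^2}$$
are polynomials in those coordinates. The first is a real quadratic form of operator norm at most one, so $|d_1|\le\varrho$. For the second, $|d_2|\le12\varrho/N\le\varrho$. Every other $\delta_v$ obeys the same bounds with $d_2=0$.

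For $j\ge3$, the average of $\delta_v^j$ over the two signs is the polynomial $\sum_l\binom j{2l}d_1^{j-2l}d_2^l$. Since $j-l\ge2$ in each term, its modulus is at most $2^{j-1}2^{j-2}\varrho^2=4^j\varrho^2/8$.

Because $4a^2\le\frac12$, the series in $E$ converges uniformly and is bounded by $La^6\varrho^2$. The term $Ta^8s^2/64$ obeys the same bound. Thus $E$ is holomorphic, and $|E|\le16La^2\varrho^2=8\ell a^2\|\zeta\|^4$. ∎

### D. Proof of Theorem 1

Take $\ell$ from (4), and set $\nu=m\ell$, $n=\nu^8$ and $\Lambda=2m\nu$. Admissibility gives $\lambda_n\ge1/\nu$ and $\lambda_1\le\Lambda/2$.

If $\lambda_1=\lambda_\ell$, take $Y$ with the plus sign in (4). Otherwise take the minus sign, and enlarge $B$ until
$$\Lambda a^2\le\min\Big\{\frac1\nu,\ \frac{\lambda_1-\lambda_\ell}{2\ell^2}\Big\}.\tag{10}$$
Admissibility ensures that such a $B$ can be computed in polynomial time.

The matrix $X$ has three groups of columns:

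1. The $\ell$ columns of $\Lambda Y$.
2. For each $j=0,\dots,N$, a total of $40m^2\ell\nu^4$ copies of $e_j/\nu$.
3. Only if $\lambda_1>\lambda_\ell$: for each $j=1,\dots,N$, a total of $T$ copies of $\Lambda b^2e_j$.

There are at most $42m^3\ell\nu^4\le n$ such columns, and we pad with zero columns.

Columns outside the first group have norm at most $\lambda_n$. By Lemma 3(1) they are never discarded. With $\lambda'=(\lambda_1,\dots,\lambda_\ell)$, we therefore have
$$F_X(u)=h_{\lambda'}(r_1,\dots,r_\ell)+\tfrac12\sum_{i>\ell}r_i^2.\tag{11}$$

*Local minimizers vanish on the last channel.* Every unit vector can be written as
$$u_\theta=(y\cos\theta,\ \omega\sin\theta),\qquad\|y\|=|\omega|=1,\quad0\le\theta\le\pi/2.\tag{12}$$
Fix $y$ and $\omega$, and let $g(\theta)$ be the first term of (11). It is the Moreau envelope of the group SLOPE norm evaluated at $R(\theta)=(I-u_\theta u_\theta^*)\Lambda Y$. The gradient of this envelope is 1-Lipschitz [15] and vanishes at zero.

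The Frobenius norms of $R$, $R'$ and $R''/2$ are at most $\|\Lambda Y\|_F$. So $g'$ is Lipschitz with constant $3\|\Lambda Y\|_F^2\le6\ell\Lambda^2$. By Lemma 2(1), $g$ extends to an even, $\pi$-periodic function. Thus $g'(0)=g'(\pi/2)=0$, and
$$|g'(\theta)|\le6\ell\Lambda^2\min\{\theta,\tfrac\pi2-\theta\}\le\tfrac{3\pi}2\,\ell\Lambda^2\sin2\theta.$$

The second group contributes a constant plus $5\ell\Lambda^2\sin^2\theta$, whose derivative is $5\ell\Lambda^2\sin2\theta$. The third group's contribution is nondecreasing in $\theta$. Since $5>3\pi/2$, the function $F_X(u_\theta)$ is strictly increasing on $[0,\pi/2]$. Every local minimizer therefore has the form $(y(z),0)$, up to a phase.

*The objective on the remaining channels.* At $u=(y(z),0)$, the first $\ell$ residuals lie within $\Lambda a^2$ of $\Lambda$, so they exceed $\lambda_1$.

If $\lambda_1=\lambda_\ell$, then Lemma 3(3) and (4) give $F_X=\text{const}+\lambda_1\Lambda\beta f(z)$.

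If $\lambda_1>\lambda_\ell$, then (10) lets us apply Lemma 3(4) to $\lambda'$. The squared residuals of the first group sum to a constant plus $T\Lambda^2a^4s$. Those of the third group sum to a constant minus the same quantity. Hence
$$F_X=\text{const}-\frac\ell2\Big(\Lambda-\frac{\Lambda\beta}{\ell}f(z)-\overline{\lambda'}\Big)^2,$$
and the expression in parentheses is positive.

In both cases $F_X$ is a strictly increasing function of $f(z)$. If $u$ is not on target, Lemma 1 supplies points of smaller objective value arbitrarily close to it. ∎

### E. Proof of Theorem 2

We may assume $\varepsilon\le1$. Given a formula with $k-1$ clauses, choose $K\le\mathrm{poly}(k)$ so that $N$ is a perfect square, $m$ is sufficiently large, and $m^\varepsilon>6k+4$. Since $m-K\le3k$ and $K\ge m/2$,
$$\frac1K\le\frac1m+\frac{6k}{m^2}.$$

We first show how to delete one of $K$ given pointers without deleting the only valid one. Build $X$ by Theorem 1, and let $w$ be the algorithm's output, normalized to unit length. Using $m^5$ independent runs, estimate $\mathbb E|w_j|^2$ for each pointer $j$. By Hoeffding's inequality, all estimates are within $m^{-2}$ except with exponentially small probability. Delete the pointer with the smallest estimate. Its true mean is at most
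$$\frac1K+\frac2{m^2}\le\frac1m+\frac{6k+2}{m^2}.$$

Suppose $\alpha$ is the only valid pointer. Every local minimizer $u$ then has $\|uu^*-e_\alpha e_\alpha^*\|_{\rm op}\le m^{-2}$. The overlap of $w$ is therefore at most $|w_\alpha|^2+m^{-2}$. Allowing a further $m^{-2}$ for later use, (5) gives
$$\mathbb E|w_\alpha|^2\ge\frac1m+\frac{m^\varepsilon-2}{m^2}>\frac1m+\frac{6k+2}{m^2}.\tag{13}$$
So $\alpha$ is not deleted. If several pointers are valid, any deletion leaves one of them.

Now begin with a list containing the empty assignment. For each variable in turn, replace every entry by its two extensions. While the list has at least $K$ entries, apply the deletion step to $K$ of them. This uses $O(kK)$ deletions in total.

With high probability, the list retains a valid entry whenever the formula is satisfiable. At the end its entries are complete assignments, which we check directly. Thus 3-SAT is in RP. For a deterministic algorithm the whole procedure is deterministic. ∎

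### F. Proof of Theorem 3

Put $\rho=m^{-C}$, and take $Y$ with the plus sign in (4) and $B=12\ell/\xi$. Let $G(u)$ be the sum of the residual norms of $Y$. It is at most $2\ell$ and is $2\ell$-Lipschitz. Set
$$\gamma=(a\xi\rho)^4/256,\qquad\theta_0=\gamma/(16\ell).$$
Both are at least an inverse polynomial in $m$. Let $\nu$ be a sufficiently large fixed power of $m$, and put $n=\nu^{16}$ and $D=\nu^{14}$. Admissibility gives $\lambda_1/\lambda_n\le m\nu^4$.

Draw $j$ uniformly from $\{\nu,\dots,2\nu-1\}$, and put $n_1=j\ell D$. Draw $g_1,\dots,g_{n_1}$ independently and uniformly from the unit sphere of $\mathbb C^{N+1}\times\{0\}$. Let $\Delta_1$ consist of the columns $4g_i$, then $D$ copies of $Y$, then zero columns. Set $\Delta_0=n^2\Delta_1$. It has at most $2\ell n/\nu\le n/m$ nonzero columns, each of norm at most $4n^2$.

Let $\Psi(u)$ be the SLOPE norm of the residual norms of $\Delta_1$. Let $\Psi_0(u)$ be the same quantity with the copies of $Y$ replaced by zeros. Write $\mu=\lambda_{n_1}$.

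*Step 1: the copies of $Y$ receive nearly equal weights.* A telescoping sum over $j$ gives
$$\mathbb E\log(\lambda_{n_1}/\lambda_{n_1+\ell D})\le\log(m\nu^4)/\nu.$$
By Markov's inequality, with probability at least $1-\nu^{-1/2}$,
$$\lambda_{n_1+\ell D}\ge(1-\eta)\mu,\qquad\eta=\log(m\nu^4)/\sqrt\nu.$$

Except with probability $n^2(3/4)^N$, all distinct pairs satisfy $|g_i^*g_{i'}|\le\frac12$. The lines they span are then at least $60^\circ$ apart. For every $u$, all but at most one of the columns $4g_i$ have residual norm at least $2$, which exceeds every residual norm of $Y$. So the largest $n_1-1$ weights go to the columns $4g_i$, and $\Psi\le\Psi_0+\mu DG$.

Conversely, the SLOPE norm is the maximum over all assignments of weights to entries. Giving the copies of $Y$ the weights numbered $n_1+1,\dots,n_1+\ell D$ shows that $\Psi\ge\Psi_0+(1-\eta)\mu DG$. Thus, for all $u$,
$$|\Psi-\Psi_0-\mu DG|\le2\ell\eta\,\mu D.\tag{14}$$

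*Step 2: the random impulses affect only the last channel.* Condition on $j$, and write $u$ as in (12). By unitary invariance, $\mathbb E\Psi_0(u)=\psi(\theta)$ depends only on $\theta$.

Changing one $g_i$ changes $\Psi_0(u)$ by at most $4\lambda_1$. McDiarmid's inequality bounds the probability of a deviation exceeding $\lambda_1\nu^9$ by $2e^{-\nu^2/8}$. Also, $\Psi_0$ and its mean are $4n\lambda_1$-Lipschitz in $u$. A union bound over a $1/n$-net of size at most $(3n)^{2m}$ gives
$$\sup_u|\Psi_0(u)-\psi(\theta)|\le2\lambda_1\nu^9\le\frac{2m}\nu\,\mu D,\tag{15}$$
except with exponentially small probability. The failure probabilities in Steps 1 and 2 total at most $m^{-3}$.

The residual norm of $4g_i$ is $4\sqrt{1-t_i\cos^2\theta}$, where $t_i=|(y,0)^*g_i|^2$ has mean at least $1/m$. Increasing the angle from $\theta'$ to $\theta$ raises it by at least $2t_i(\sin^2\theta-\sin^2\theta')$. Each of these residuals has weight at least $\mu$. Moreover $n_1\ge\nu D$, and $\sin^2\theta-\sin^2\theta'\ge\sin^2(\theta-\theta')\ge(\theta-\theta')^2/4$. Therefore
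$$\frac{\psi(\theta)-\psi(\theta')}{\mu D}\ge\frac{\nu(\theta-\theta')^2}{2m}\qquad(0\le\theta'\le\theta\le\tfrac\pi2).\tag{16}$$

*Step 3: the objective.* Adding $Z$ changes each residual norm by at most $n$. By Lemma 3(2),
$$|F_{\Delta_0+Z}-n^2\Psi|\le n^2\lambda_1+\tfrac12n\lambda_1^2\le2n^2\lambda_1.$$
The same bound holds for least absolute deviations when all weights in $\Psi$ equal one. Combining it with (14) and (15), we obtain
$$\Big|\frac{F_{\Delta_0+Z}(u)}{n^2\mu D}-\frac{\psi(\theta)}{\mu D}-G(u)\Big|\le2\ell\eta+\frac{4m}\nu.\tag{17}$$
Choose the power $\nu$ so that the right side is at most $\gamma/4$ and $\nu\theta_0^2\ge2m$.

Let $u$ be a $\rho$-local minimizer. If $\theta>\theta_0$, decrease $\theta$ by $\theta_0\le\rho$. By (16) and (17), the normalized objective drops by at least $1-2\ell\theta_0-\gamma/2>0$. This is impossible, so $\theta\le\theta_0$.

After a change of phase, $y=y(z)$. Suppose $|y_\alpha|^2<1-m^{-4}/2$ for every target $\alpha$. Lemma 1 and (4) give a $y'$ within $\rho$ of $y$ with $G(y',0)\le G(y,0)-\gamma$. Replace $y$ by $y'$, keeping $\theta$ and $\omega$. The normalized objective drops by at least
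$$\gamma-4\ell\theta_0-\gamma/2=\gamma/4>0,$$
which is again impossible. So some target has $|u_\alpha|^2\ge(1-\theta_0^2)(1-m^{-4}/2)\ge1-m^{-4}$. ∎

### G. Proof of Theorem 4

Draw $\Delta_0$ by Theorem 3 and generate model data from it. The rounded data can be sampled in polynomial time with exponentially small error in total variation. Except with probability $ne^{-m}$, every noise column has norm at most $2\sigma\sqrt m$. The signal, noise and rounding then form a permitted $Z$. So, for large $m$, all $m^{-C}$-local minimizers are on target with probability at least $1-m^{-2}$.

*Part 1.* Repeat the proof of Theorem 2, drawing fresh data for each run. The exceptional event costs at most $m^{-2}$ in expected overlap, for which (13) already allows.

*Part 2.* Take every pointer to be the empty assignment, with enough copies that $N$ is a large perfect square. Let $u$ be any $m^{-C}$-local minimizer.

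Suppose the formula is satisfiable. Then $|u_0|^2\le m^{-4}$. By (3), every observation without interference has
$$r_i(u)\ge10\sigma\sqrt m\sqrt{1-m^{-4}}-2\sigma\sqrt m-o(1)>\lambda_1.$$
By Lemma 3(1), at least $n-n/m$ observations are discarded.

Suppose the formula is unsatisfiable. Then $\|uu^*-e_0e_0^*\|_{\rm op}\le m^{-2}$. Observations without interference have squared norm $O(m)$. Uniformly over these observations and over $u$,
$$r_i(u)^2\le V_i+o(1),\qquad V_i=\|(I-e_0e_0^*)W_i\|^2.$$
The variables $V_i/\sigma^2$ are independent $\mathrm{Gamma}(m-1,1)$, with density at most one. Hence $\mathbb P(V_i>\lambda_j^2-o(1))\le qj/n+o(1)$, uniformly in $j$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-o(1)$, at most $qj+o(n)$ of the $V_i$ exceed this threshold, simultaneously for all $j$.

If $u$ discards exactly $j\ge1$ observations, each has $r_i(u)>\lambda_j$ by Lemma 3(1). Therefore $j\le n/m+qj+o(n)$, which gives $j=o(n)$.

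The discarded fraction is thus $1-o(1)$ for satisfiable formulas and $o(1)$ for unsatisfiable ones. Comparing the algorithm's answer with $\frac12$ decides 3-SAT with bounded error. Hence NP ⊆ BPP, and self-reducibility gives NP = RP. ∎
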